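\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ai}{\operatorname{Ai}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}{5.6in}
The method of Shen and Serkh computes the eigendecomposition of the Airy
integral operator from a five-diagonal matrix, which represents a commuting
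differential operator. It depends on the two operators having the same
eigenfunctions in the same order. The classical argument for the order varies a
parameter and passes to an asymptotic limit. In this paper, we prove it directly
at each real value of the parameter: the gap between the squares of two
consecutive eigenvalues is a positive multiple of the integral of a Wronskian,
and this Wronskian is positive by Parseval's identity. We complete this to a
short, self-contained proof of the theorem underlying the method, including its
five-term recurrence, which we obtain from a single test function. We also show
that this recurrence has only one square-summable solution, up to scaling. All
statements concern exact quantities; rounding errors are not analyzed.

\medskip\noindent
{\bf Keywords:} {\it Airy integral operator; Commuting differential operator;
Ordering of eigenvalues; Wronskian; Laguerre functions}
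\end{minipage}

\vspace{0.5in}
{\large\bf A Short Proof of the Eigendecomposition Theorem\\
for the Airy Integral Operator}

\medskip
\end{center}

\tableofcontents

\section{Introduction}

The limiting laws of the largest eigenvalues of Gaussian random matrices can be
expressed through the spectrum of the Airy integral operator $\cT_c$, which acts
on $L^2[0,\infty)$ with kernel $\ai(x+y+c)$, where $c$ is real. Tracy and Widom
\cite{tw} found that $\cT_c$ commutes with the differential operator
$\cL_c f=-(xf')'+x(x+c)f$. Shen and Serkh \cite{ss} built a numerical method on
this fact. They obtain the eigenfunctions from a five-diagonal matrix, the first
eigenvalue of $\cT_c$ from a five-term recurrence, and the remaining eigenvalues
from a formula for their ratios.

No single statement in \cite{ss} is labeled as the main theorem. We take it to
be the combination of Theorems 2.4 and 3.1--3.5 there, which justify the method
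and its use for random matrices, with Theorems 3.8 and 3.10, which give an
uncertainty principle and its extremal function. These are collected in
Theorem~\ref{main} below. One assertion, the positivity of the eigenvalues of
$\cL_c$, is false for $c<-2$ and has to be corrected (see Remark~\ref{positive}).
The claims of \cite{ss} about floating-point accuracy rest partly on experiments,
and we do not prove them.

The delicate part of the theorem is the order of the eigenfunctions. Commutation
gives a common eigenbasis $\psi_0,\psi_1,\dots$, which we list by increasing
eigenvalue of $\cL_c$. It does not show that the corresponding eigenvalues
$\lambda_n$ of $\cT_c$ decrease in modulus. In \cite{ss}, this is quoted from
\cite{tw} and \cite{kmm}. The argument in \cite[Section IV.B]{tw} follows the
pattern set by Slepian and Pollak \cite{sp} for the prolate functions. One shows
that the $\lambda_n^2$ are distinct, deduces by continuity that the permutation
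which sorts them does not depend on $c$, and identifies this permutation from
asymptotics as $c\to-\infty$. The last step uses a WKB analysis in four regions,
which Tracy and Widom describe as heuristic. (We have not had access to the text
of \cite{kmm}, so our comparison is with \cite{tw}.)

In this paper, we replace all three steps by the identity
\begin{align}
1-\frac{\lambda_{n+1}^2}{\lambda_n^2}
=\frac{\psi_n(0)\psi_{n+1}(0)}{\inner{\psi_n}{\psi_{n+1}'}^2}
\int_0^\infty\bigl(\psi_n'\psi_{n+1}-\psi_n\psi_{n+1}'\bigr)\dd x ,
\label{key}
\end{align}
whose integrand is positive when the eigenfunctions are chosen positive at the
origin. The parameter $c$ stays fixed. We need no asymptotics of the
eigenfunctions, no oscillation theorem, and no self-adjoint realization of
$\cL_c$.

Both ingredients of this argument have a history. Formula (\ref{key}) is a
rearrangement of the ratio formula of \cite{ss}, whose prolate analogue goes back
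to \cite{sp}. That the Wronskian of consecutive Sturm--Liouville eigenfunctions
keeps its sign is known from the work of Krein \cite{krein} and Adler
\cite{adler}. We prove the case we need by joining two solutions at a zero of
their Wronskian, a device taken from Gesztesy, Simon and Teschl \cite{gst}. To our
knowledge, the two ingredients have not been combined before to order the
eigenvalues.

Two other parts of the proof also become shorter. In \cite{ss}, the five-term
recurrence is found by deriving an inhomogeneous relation involving all earlier
terms, and then eliminating between three copies of it. We test the Airy equation
against one second difference of Laguerre functions, a combination familiar from
spectral Galerkin methods \cite{jshen}, and no sums or boundary terms appear. The
decay of the Laguerre coefficients, for which \cite{ss} imports a weighted
estimate, follows from the standard device of applying powers of the Laguerre
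operator \cite{go}. The matrix entries, the ratio formula and the extremal
property already have short proofs in \cite{ss}; we give essentially the same
ones, so that no result of \cite{ss} or \cite{tw} is assumed.

\section{Mathematical Preliminaries}

In this section, we fix the notation and list the classical facts that we use.
All function spaces are real, and $\inner{\cdot}{\cdot}$ is the inner product of
$L^2[0,\infty)$. We write $\cS$ for the space of smooth functions $f$ on
$[0,\infty)$ such that $x^jf^{(r)}(x)$ is bounded for all integers $j,r\ge0$.

\subsection{The Airy function and the Airy transform}

The function $\ai$ is entire and satisfies $\ai''(x)=x\ai(x)$. For every $r\ge0$
and every compact set $K\subset\mathbb{C}$, there is a constant $C$ such that
\begin{align}
\abs{\ai^{(r)}(y+z)}\le Ce^{-y},\qquad y\ge0,\quad z\in K \label{aibound}
\end{align}
(see \cite[\S9.7]{dlmf}). Thus, if $\sigma\in L^2(\R)$ vanishes on a left
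half-line, its Airy transform
$\cA\sigma(x)=\int_\R\ai(x+y)\sigma(y)\dd y$ is entire. The Fourier transform of
$\ai$ is $e^{i\xi^3/3}$, which has modulus one, so
\begin{align}
\norm{\cA\sigma}_{L^2(\R)}=\norm{\sigma}_{L^2(\R)} \label{unitary}
\end{align}
(see \cite{vs}).

\subsection{The integral operator and the differential operator}\label{ops}

\begin{definition}
For real $c$, we define $\cT_c$ on $L^2[0,\infty)$ and $\cL_c$ on $\cS$ by
\begin{align}
\cT_cf(x)=\int_0^\infty\ai(x+y+c)f(y)\dd y,\qquad
\cL_cf=-(xf')'+x(x+c)f .
\end{align}
We denote by $\cT_c'$ the integral operator with kernel $\ai'(x+y+c)$.
\end{definition}

By (\ref{aibound}), $\cT_c$ and $\cT_c'$ are self-adjoint Hilbert--Schmidt
operators, $\cT_c$ maps $L^2[0,\infty)$ into $\cS$, and $\cT_c$ is analytic in
$c$ with derivative $\cT_c'$. Extending $f$ by zero, we have
$\cT_cf(x)=\cA f(x+c)$, so $\cT_cf$ extends to an entire function. If $\cT_cf=0$,
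then $\cA f$ vanishes identically, and $f=0$ by (\ref{unitary}). Hence $\cT_c$ is
injective.

The differential expression $\cL_c$ satisfies Lagrange's identity
\begin{align}
\bigl(x(f'g-fg')\bigr)'=f\,\cL_cg-g\,\cL_cf. \label{lagrange}
\end{align}
Integrating it shows that $\cL_c\colon\cS\to\cS$ is symmetric.

\subsection{Scaled Laguerre functions}

Fix $a>0$, and let $h_k(x)=\sqrt a\,e^{-ax/2}L_k(ax)$, where $L_k$ is the
Laguerre polynomial of degree $k\ge0$. Terms with a negative index are understood
to be zero. The functions $h_k$ belong to $\cS$, form an orthonormal basis of
$L^2[0,\infty)$, and satisfy $h_k(0)=\sqrt a$. With
$\Lambda f=-(xf')'+\frac{a^2}{4}xf$, the classical identities for $L_k$
\cite[Chapter 18]{dlmf} read
\begin{align}
\Lambda h_k&=a(k+\tfrac12)h_k, \label{lagode}\\
ax\,h_k&=-kh_{k-1}+(2k+1)h_k-(k+1)h_{k+1}, \label{lagx}\\
(h_{k+1}-h_k)'&=-\tfrac a2(h_{k+1}+h_k). \label{lagd}
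\end{align}
The operator $\Lambda\colon\cS\to\cS$ is also symmetric, and
\begin{align}
\cL_c=\Lambda+x^2+\kappa x,\qquad \kappa=c-\tfrac{a^2}{4}. \label{split}
\end{align}

\section{Analytical Apparatus}

In this section, we state the theorem and then prove its parts.

\begin{theorem}\label{main}
Let $c$ be real and let $a>0$. There is an orthonormal basis
$\psi_0,\psi_1,\ldots\in\cS$ of $L^2[0,\infty)$, with
\begin{align}
\cT_c\psi_n=\lambda_n\psi_n,\qquad \cL_c\psi_n=\chi_n\psi_n,\qquad \psi_n(0)>0,
\label{joint}
\end{align}
which has the following properties.
\begin{enumerate}
\item[\rm(i)] The eigenvalues satisfy
\begin{align}
&\min_{x\ge0}x(x+c)<\chi_0<\chi_1<\cdots\to\infty, \label{chiorder}\\
&\abs{\lambda_0}>\abs{\lambda_1}>\cdots>0. \label{lamorder}
\end{align}
Every solution of $\cL_cf=\chi_nf$ on $(0,\infty)$ that is continuous at $0$ is a
multiple of $\psi_n$.

\item[\rm(ii)] For all $m,n\ge0$, we have $\inner{\psi_n}{\psi_m'}\ne0$ and
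\begin{align}
\frac{\lambda_m}{\lambda_n}=\frac{\inner{\psi_n'}{\psi_m}}{\inner{\psi_n}{\psi_m'}}.
\label{ratio}
\end{align}

\item[\rm(iii)] The matrix $A$ of $\cL_c$ in the basis $\{h_k\}$ is symmetric and
five-diagonal, with
\begin{align}
A_{k,k}&=\frac{6k^2+6k+2}{a^2}+(2k+1)\Bigl(\frac a4+\frac ca\Bigr),\notag\\
A_{k,k+1}&=-\frac{4(k+1)^2}{a^2}+(k+1)\Bigl(\frac a4-\frac ca\Bigr),\qquad
A_{k,k+2}=\frac{(k+1)(k+2)}{a^2}. \label{entries}
\end{align}
For each $n$, the coefficients $\beta^{(n)}_k=\inner{\psi_n}{h_k}$ decay faster
than any power of $k$, and $A\beta^{(n)}=\chi_n\beta^{(n)}$. Up to scaling, $A$
has no other square-summable eigenvectors.

\item[\rm(iv)] For real $s$, the numbers
$H_k=H_k(s)=\int_0^\infty\ai(y+s)h_k(y)\dd y$ satisfy
\begin{align}
&(k-1)H_{k-2}-\bigl(4k-1+as-\tfrac{a^3}{4}\bigr)H_{k-1}
+\bigl(6k+3+2as+\tfrac{a^3}{2}\bigr)H_k\notag\\
&\qquad-\bigl(4k+5+as-\tfrac{a^3}{4}\bigr)H_{k+1}+(k+2)H_{k+2}=0
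\label{five}
\end{align}
for all $k\ge1$. Moreover, $\lambda_n\psi_n(x)=\sum_k\beta_k^{(n)}H_k(x+c)$ for
$x\ge0$.

\item[\rm(v)] Each $\lambda_n$ is differentiable in $c$, and
$\partial\lambda_n/\partial c=-\frac12\lambda_n\psi_n(0)^2$.

\item[\rm(vi)] Let $b_1,b_2$ be real with $b_1+b_2=c$. If $\sigma\in L^2(\R)$ is
nonzero and supported on $[b_1,\infty)$, and $f=\cA\sigma$, then
\begin{align}
\frac{\int_{b_2}^\infty f^2\dd x}{\int_{-\infty}^\infty f^2\dd x}
\le\lambda_0^2\le\int_{b_2}^\infty\!\int_{b_1}^\infty\ai(x+y)^2\dd y\dd x .
\label{uncert}
\end{align}
The first inequality is an equality exactly when $\sigma(y)$ is a multiple of
$\psi_0(y-b_1)$ on $[b_1,\infty)$.
\end{enumerate}
\end{theorem}

In the numbering of \cite{ss}, part (i) is Theorem 2.4, part (ii) is Theorem 3.4,
part (iii) contains Theorems 3.1 and 3.2, part (iv) contains Theorem 3.3, part
(v) is Theorem 3.5, and part (vi) contains Theorems 3.8 and 3.10.

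\begin{remark}\label{positive}
Theorem 2.4 of \cite{ss} calls the $\chi_n$ positive for every real $c$. This
holds for $c\ge0$, by (\ref{chiorder}). It fails for $c<-2$, since taking $a=2$
gives $\chi_0\le A_{0,0}=1+c/2$. Negative eigenvalues are in fact reported in
\cite[Section 4.1]{ss}, along with the observation that $c^2+4\chi_n>0$. This
last inequality follows from (\ref{chiorder}) for every real $c$.
\end{remark}

\subsection{A common basis of eigenfunctions}

\begin{lemma}\label{basis}
There is an orthonormal basis $\{\psi_n\}\subset\cS$ of $L^2[0,\infty)$
satisfying (\ref{joint}), (\ref{chiorder}) and the last sentence of part
{\rm(i)}. Each $\psi_n$ extends to an entire function, and each $\lambda_n$ is
nonzero.
\end{lemma}

\begin{proof}
By the Airy equation, applying $\cL_c$ to $\ai(x+y+c)$ in the variable $x$ gives
\begin{align}
-\ai'(x+y+c)-xy\ai(x+y+c),
\end{align}
and so applying it in the variable $y$ gives the same function. As $\cL_c$ is
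symmetric, we obtain the commutation relation $\cL_c\cT_c=\cT_c\cL_c$ on $\cS$.
Since $\cT_c$ is compact, self-adjoint and injective, $L^2[0,\infty)$ is the
orthogonal sum of its finite-dimensional eigenspaces. These lie in the range of
$\cT_c$, so they consist of entire functions in $\cS$, and they are invariant
under $\cL_c$. Diagonalizing $\cL_c$ in each of them gives a common orthonormal
eigenbasis.

Let $\psi$ be a basis function, with $\cL_c\psi=\chi\psi$. If $\psi$ had a zero
of order $r\ge1$ at the origin, then $(x\psi')'$ would vanish there to order
exactly $r-1$, while $(x^2+cx-\chi)\psi$ would vanish to order at least $r$. These
two functions are equal, so $\psi(0)\ne0$, and we may take $\psi(0)>0$.

If $f$ solves the same equation on $(0,\infty)$, then $x(f'\psi-f\psi')$ is a
constant $C$, by (\ref{lagrange}). Thus $(f/\psi)'=C/(x\psi^2)$ near $0$. When
$f$ is continuous at $0$, this forces $C=0$, so $f$ is a multiple of $\psi$. In
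particular, different basis functions have different eigenvalues $\chi$.

Suppose that $N+1$ basis functions have $\chi\le M$. Some linear combination $f$
of them has norm one and is orthogonal to $h_0,\dots,h_{N-1}$. By (\ref{split})
and (\ref{lagode}),
\begin{align}
M\ge\inner{\cL_cf}{f}\ge\inner{\Lambda f}{f}-\tfrac{\kappa^2}{4}
\ge a(N+\tfrac12)-\tfrac{\kappa^2}{4}.
\end{align}
Hence only finitely many $\chi$ lie below any given bound, and we can list them
as $\chi_0<\chi_1<\cdots\to\infty$. Finally,
$\chi_0=\int_0^\infty\bigl(x(\psi_0')^2+x(x+c)\psi_0^2\bigr)\dd x
>\min_{x\ge0}x(x+c)$.
\end{proof}

\subsection{The Wronskian of consecutive eigenfunctions}

\begin{lemma}\label{wronskian}
For every $n\ge0$, the function $W=\psi_n'\psi_{n+1}-\psi_n\psi_{n+1}'$ is
positive on $[0,\infty)$.
\end{lemma}

\begin{proof}
At $x=0$, the differential equation reads $\psi_k'(0)=-\chi_k\psi_k(0)$, so
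\begin{align}
W(0)=(\chi_{n+1}-\chi_n)\psi_n(0)\psi_{n+1}(0)>0 .
\end{align}
Suppose that $W(\xi)=0$ for some $\xi>0$. Then there are constants $\mu,\nu$, not
both zero, for which the function
\begin{align}
f=\mu\psi_n\ \text{ on }[0,\xi],\qquad f=\nu\psi_{n+1}\ \text{ on }(\xi,\infty)
\end{align}
is continuously differentiable. Compute $\cL_cf$ on each of the two intervals.
When (\ref{lagrange}) is integrated with $g=\psi_k$, the boundary terms at $\xi$
cancel, so $\inner{\cL_cf}{\psi_k}=\chi_k\inner{f}{\psi_k}$.

The function $(\cL_c-\chi_n)f$ vanishes to the left of $\xi$, and
$(\cL_c-\chi_{n+1})f$ vanishes to the right. They are therefore orthogonal, and
Parseval's identity gives
\begin{align}
\sum_{k=0}^\infty(\chi_k-\chi_n)(\chi_k-\chi_{n+1})\inner{f}{\psi_k}^2=0 .
\end{align}
The product $(\chi_k-\chi_n)(\chi_k-\chi_{n+1})$ is zero for $k=n,n+1$ and
positive for all other $k$. Hence $f$ is a linear combination of $\psi_n$ and
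$\psi_{n+1}$, and so it is analytic. It follows that $\mu\psi_n=f=\nu\psi_{n+1}$
on all of $[0,\infty)$, which contradicts orthonormality.
\end{proof}

\subsection{Ratios and ordering of the eigenvalues}

\begin{proof}[Proof of parts {\rm(i)} and {\rm(ii)}]
Differentiating $\cT_c\psi_n=\lambda_n\psi_n$ in $x$ gives
\begin{align}
\cT_c'\psi_n=\lambda_n\psi_n'. \label{tprime}
\end{align}
The symmetry of $\cT_c'$ and integration by parts give, respectively,
\begin{align}
\lambda_n\inner{\psi_n'}{\psi_m}=\lambda_m\inner{\psi_n}{\psi_m'},\qquad
\inner{\psi_n'}{\psi_m}+\inner{\psi_n}{\psi_m'}=-\psi_n(0)\psi_m(0).
\end{align}
If $\inner{\psi_n}{\psi_m'}$ were zero, then $\inner{\psi_n'}{\psi_m}$ would be
zero by the first identity, contradicting the second. This proves (ii).

Now put $u=\inner{\psi_n'}{\psi_{n+1}}$ and $v=\inner{\psi_n}{\psi_{n+1}'}$, so
that $\lambda_{n+1}/\lambda_n=u/v$. By the second identity and
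Lemma~\ref{wronskian},
\begin{align}
u+v=-\psi_n(0)\psi_{n+1}(0)<0,\qquad u-v=\int_0^\infty W\dd x>0 .
\end{align}
Multiplying these, we obtain (\ref{key}) and $u^2<v^2$. Thus
$\abs{\lambda_{n+1}}<\abs{\lambda_n}$, which is (\ref{lamorder}). The rest of (i)
is contained in Lemma~\ref{basis}.
\end{proof}

\subsection{The five-diagonal matrix and its eigenvectors}

\begin{proof}[Proof of part {\rm(iii)}]
Let $J$ be the symmetric tridiagonal matrix of multiplication by $ax$, given by
(\ref{lagx}). By (\ref{split}),
\begin{align}
A=a\operatorname{diag}(k+\tfrac12)+a^{-2}J^2+\kappa a^{-1}J .
\end{align}
The entries of $J^2$ in positions $(k,k)$, $(k,k+1)$ and $(k,k+2)$ are
$6k^2+6k+2$, $-4(k+1)^2$ and $(k+1)(k+2)$, which gives (\ref{entries}). Since
$\psi_n\in\cS$, we have, for every integer $r\ge0$,
\begin{align}
a^r(k+\tfrac12)^r\abs{\beta_k^{(n)}}
=\abs{\inner{\psi_n}{\Lambda^rh_k}}
=\abs{\inner{\Lambda^r\psi_n}{h_k}}\le\norm{\Lambda^r\psi_n}.
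\end{align}
This is the asserted decay. The identity
$\inner{\psi_n}{\cL_ch_k}=\chi_n\inner{\psi_n}{h_k}$ says that
$A\beta^{(n)}=\chi_n\beta^{(n)}$.

Conversely, let $w\in\ell^2$ satisfy $Aw=\chi w$. The sum
$\sum_{j,k}\beta_j^{(n)}A_{j,k}w_k$ converges absolutely, by the decay just
proved. Summing in both orders gives $(\chi-\chi_n)\sum_k\beta_k^{(n)}w_k=0$. The
$\beta^{(n)}$ form an orthonormal basis of $\ell^2$ and the $\chi_n$ are
distinct, so $w$ is a multiple of one $\beta^{(n)}$.
\end{proof}

\subsection{The five-term recurrence}\label{recsec}

\begin{proof}[Proof of part {\rm(iv)}]
For $k\ge1$, let $g_k=h_{k+1}-2h_k+h_{k-1}$. By (\ref{lagd}) and (\ref{lagx}),
\begin{align}
g_k'&=-\tfrac a2(h_{k+1}-h_{k-1}),\qquad
g_k''=\tfrac{a^2}{4}(h_{k+1}+2h_k+h_{k-1}),\notag\\
-ax\,g_k&=(k-1)h_{k-2}-(4k-1)h_{k-1}+(6k+3)h_k\notag\\
&\qquad-(4k+5)h_{k+1}+(k+2)h_{k+2}. \label{gk}
\end{align}
All of the $h_j$ have the same value at $0$, so $g_k(0)=g_k'(0)=0$. We may
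therefore integrate the Airy equation against $g_k$ by parts, without boundary
terms:
\begin{align}
\int_0^\infty\ai(x+s)\bigl(g_k''-(x+s)g_k\bigr)\dd x=0 .
\end{align}
By (\ref{gk}), this equation multiplied by $a$ is (\ref{five}). The formula for
$\lambda_n\psi_n(x)$ is Parseval's identity for $\psi_n$ and
$\ai(\,\cdot\,+x+c)$.
\end{proof}

\subsection{Dependence of the eigenvalues on $c$}

Part (v) is due to Tracy and Widom \cite{tw}. We derive it by the usual
Hellmann--Feynman calculation (see also \cite[Section 2.2]{ba}). We use the
following case of the Kato--Rellich theorem \cite[Theorem XII.8]{rs}: a simple
isolated eigenvalue of an analytic family of bounded self-adjoint operators
continues analytically to nearby values of the parameter, together with a unit
eigenvector.

\begin{proof}[Proof of part {\rm(v)}]
By (\ref{lamorder}), $\lambda_n$ is simple and isolated. The numbers
$\abs{\lambda_k}$ are distinct, and they are continuous in $c$ because they are
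the singular values of $\cT_c$. Hence the analytic branch through $\lambda_n$
keeps the index $n$. Differentiate $\cT_c\psi_n=\lambda_n\psi_n$ along this branch
and take the inner product with $\psi_n$. By (\ref{tprime}),
\[
\frac{\partial\lambda_n}{\partial c}=\inner{\cT_c'\psi_n}{\psi_n}
=\lambda_n\inner{\psi_n'}{\psi_n}=-\tfrac12\lambda_n\psi_n(0)^2 .\qedhere
\]
\end{proof}

\subsection{The uncertainty principle and its extremal function}

\begin{proof}[Proof of part {\rm(vi)}]
Let $\phi(y)=\sigma(y+b_1)$ for $y\ge0$. Then $f(x+b_2)=\cT_c\phi(x)$ for
$x\ge0$. By (\ref{unitary}), the quotient in (\ref{uncert}) equals
\begin{align}
\frac{\norm{\cT_c\phi}^2}{\norm{\phi}^2}
=\frac{\sum_n\lambda_n^2\inner{\phi}{\psi_n}^2}{\sum_n\inner{\phi}{\psi_n}^2}.
\end{align}
By (\ref{lamorder}), this is at most $\lambda_0^2$, with equality exactly when
$\phi$ is a multiple of $\psi_0$. The double integral in (\ref{uncert}) is the
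squared Hilbert--Schmidt norm of $\cT_c$, which is $\sum_n\lambda_n^2$.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\section{Conclusions}

We have proved, for every real $c$, the exact statements on which the method of
\cite{ss} is based. The eigenvectors of the infinite matrix $A$, listed by
increasing eigenvalue, give the eigenfunctions of $\cT_c$ in order of strictly
decreasing $\abs{\lambda_n}$. Part (iv) then determines $\lambda_0$, for example
at $x=0$, and part (ii) determines the other eigenvalues. The simplicity and the
order of the spectrum both come from the sign of one Wronskian. The errors caused
by truncating $A$ and by rounding are separate questions, which we have not
treated.

\appendix

\section{Appendix: Square-summable solutions of the recurrence}

In \cite[Section 4.3.1]{ss}, the numbers $H_k$ are computed by relying on the
empirical finding that (\ref{five}) has only one decaying solution, up to
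scaling. In this appendix, we prove this for square-summable solutions. The
result is not needed for Theorem~\ref{main}.

\begin{theorem}
Let $a>0$ and let $s$ be real. Every square-summable sequence $(w_k)_{k\ge0}$
that satisfies (\ref{five}) for all $k\ge1$ is a multiple of $(H_k(s))_{k\ge0}$.
\end{theorem}

\begin{proof}
Let $f=\sum_kw_kh_k\in L^2[0,\infty)$. By (\ref{gk}), the recurrence says that
\begin{align}
\inner{f}{g''-(x+s)g}=0 \label{weak}
\end{align}
for $g=g_1,g_2,\dots$. Each $g_k$ is $x^2e^{-ax/2}$ times a polynomial of degree
exactly $k-1$, so (\ref{weak}) holds for $g=x^je^{-ax/2}$ whenever $j\ge2$.
Equivalently, all derivatives of order $j\ge2$ of
\begin{align}
\Phi(p)=\int_0^\infty f(x)(p^2-x-s)e^{-px}\dd x
\end{align}
vanish at $p=a/2$. Since $\Phi$ is analytic for $\operatorname{Re}p>0$, we get
$\Phi(p)=\mu p+\nu$ for some constants $\mu,\nu$. The Laplace transform of
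\begin{align}
f(x)-\mu-\nu x-\int_0^x(x-t)(t+s)f(t)\dd t
\end{align}
is $(\Phi(p)-\mu p-\nu)/p^2=0$, so this function vanishes almost everywhere.
Hence $f$ agrees almost everywhere with a solution of $f''=(x+s)f$. The second
Airy function $\operatorname{Bi}$ tends to infinity at $+\infty$
\cite[\S9.7]{dlmf}, so a square-integrable solution is a multiple of $\ai(x+s)$.
\end{proof}

\end{document}
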